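# The Price of Making a Randomized Sketch Differentially Private with a Public Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized sketches such as minwise hashing let two data vectors be compared through short summaries computed from a common seed. When the seed is public, differentially private (DP) versions have been designed one hashing method at a time, for example for one permutation hashing and consistent weighted sampling by Li and Li (2023). We ask whether every randomized sketch can be made private in this setting, and at what price.

Let $\epsilon\le1$, and consider a function of two sets that changes by at most one when an element is added or removed. We show that if any public-coin protocol with $B$ bits estimates it within $\Delta$, then a non-interactive sketch, $\epsilon$-DP for every seed, estimates it within $O(\Delta+2^B\log n/\epsilon^2)$ on sets of size at most $n$. For decision problems, the private sketch succeeds whenever the original answer survives $O(2^B\log n/\epsilon^2)$ changes to the inputs. For $B\ge22$ and $n\ge(3\cdot2^B/\epsilon^2)^2$, this radius is optimal up to a factor $O(B+\log\log n)$, even among interactive $\epsilon$-DP protocols. The method also gives accuracy guarantees for normalized kernels on inputs that are stable under deletions, including the weighted Jaccard similarity. The constructions are not computationally efficient.

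## 1 Introduction

Consider two binary vectors $u,v\in\{0,1\}^D$, which we identify with subsets of $[D]$, and a similarity $s(u,v)$. A sketch maps each vector to a short summary so that $s(u,v)$ can be estimated from the two summaries. The standard example is the Jaccard similarity $|u\cap v|/|u\cup v|$, sketched by MinHash (Broder, 1997) or one permutation hashing (OPH; Li, Owen and Zhang, 2012). Summaries are comparable only if all users apply the same hash functions, so the seed must usually be regarded as public.

### 1.1 Private Hashing with a Public Seed

Li and Li (2023) privatize OPH and bin-wise consistent weighted sampling (BCWS) in this setting. Their DP-OPH-rand and DP-BCWS algorithms are $\epsilon$-DP for every seed, because each coordinate affects only one bin. Their densified variants, like the private MinHash proposed by Aumüller et al. (2020), target a weaker guarantee in which $\delta$ also covers the choice of the seed.

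Other public-seed constructions treat Euclidean distance (Kenthapadi et al., 2013), symmetric difference (Pagh and Stausholm, 2021) and angular distance (Fernandes et al., 2021). All of these start from a sketch that changes little between neighboring inputs. A general sketch need not have this property, even if the function it estimates has low sensitivity.

### 1.2 Black-Box Routes to Privacy

Blocki et al. (2023) and Tětek (2022) privatize broad classes of randomized approximation algorithms. They add noise to the final answer, which requires a curator who sees all the data.

The result closest to ours is due to McGregor et al. (2010). They turn a *deterministic* protocol with $B$ bits and $k$ rounds for a sensitivity-one function into an $\epsilon$-DP protocol with additional error $O(Bk/\epsilon)$. Each party sends a message consistent with some nearby input, as in the inverse sensitivity mechanism (Asi and Duchi, 2020; Hopkins et al., 2023).

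This argument does not apply to randomized sketches. The nearby input depends on the seed, and a randomized sketch is guaranteed to be correct only on inputs chosen independently of the seed.

### 1.3 Our Contributions

We give the conversion for randomized protocols and nearly determine its price. Throughout, $0<\epsilon\le1$.

- **Estimation (Theorem 3.5).** A $B$-bit public-coin protocol with error $\Delta$ for a sensitivity-one function yields an $\epsilon$-DP sketch with error $O(\Delta+2^B\log n/\epsilon^2)$ on sets of size at most $n$. Privacy holds for every seed and every input. The bound does not depend on $D$.
- **Decision problems (Theorem 3.4).** The private sketch is correct with probability $0.9$ on such sets if the protocol's answer is robust to $R=O(2^B\log n/\epsilon^2)$ changes.
- **Near optimality (Theorem 4.4).** For $B\ge22$ and $n\ge(3\cdot2^B/\epsilon^2)^2$, some $B$-bit sketch forces
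$$R=\Omega\!\left(\frac{2^B\log n}{\epsilon^2(B+\log\log n)}\right)$$
on every interactive $\epsilon$-DP protocol. Thus all three losses relative to the deterministic case are necessary: the exponential in $B$, the second power of $1/\epsilon$, and the growth with $n$.
- **Kernels (Section 5).** For a normalized positive semidefinite kernel, the error is $O(\sqrt{\log n/f}/\epsilon)$ on sets of size at most $n$ for which deleting any $t$ elements lowers the similarity by at most $t/f$. This covers the weighted Jaccard similarity under the adjacency used for DP-BCWS.

The upper bound has two main steps. We first replace each input by a mixture of nearby inputs that does not depend on the seed, chosen so that *squared* feature distances grow linearly with Hamming distance. Linear growth makes a privacy violation at distance $t$ exponentially unlikely in $t$. We can then repair all violations at once while barely changing the output distribution.

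## 2 Background on Sketches, Protocols and Differential Privacy

Let $\mathcal X$ be a family of subsets of $[D]$ that is closed under deleting elements, for instance $\{0,1\}^D$. Write $d(u,v)=|u\triangle v|$. Sets at distance one are *neighbors*. We assume $n\ge2$, and logarithms are natural.

**Protocols.** In a *$B$-bit protocol*, Alice holds $u$, Bob holds $v$, and they share random coins. They exchange at most $B$ bits, after which Bob produces an output $\mathrm{out}(u,v)$. A sketch with $B$-bit summaries is a special case. A function $s$ has *sensitivity one* if $|s(u,v)-s(u',v')|\le d(u,u')+d(v,v')$ for all inputs.

**Definition 2.1 (Robust pair).** For a protocol with outputs $\pm1$, the pair $(u,v)$ is *$R$-robust with answer $b$* if $\Pr[\mathrm{out}(u',v')=b]\ge2/3$ whenever $d(u,u')\le R$ and $d(v,v')\le R$.

**Differential privacy.** A mechanism $M$ is $(\epsilon,\delta)$-DP if
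$$\Pr[M(u)\in E]\le e^\epsilon\Pr[M(u')\in E]+\delta$$
for all neighbors $u,u'$ and events $E$. It is $\epsilon$-DP if $\delta=0$ (Dwork et al., 2006).

**Definition 2.2 (Private sketch).** A sketch consists of a public seed $\omega$, two encoders with independent private coins, and a decoder that sees $\omega$ and the encodings of $u$ and $v$.

- It is *$\epsilon$-DP* if each encoder is $\epsilon$-DP for every value of $\omega$.
- It is *seed-averaged $(\epsilon,\delta)$-DP* if, for each encoder, the map $u\mapsto(\omega,\text{encoding of }u)$ is $(\epsilon,\delta)$-DP.

A user who does not know her role can release both encodings, each with budget $\epsilon/2$.

**Factorization.** We use the following consequence of John's theorem (Linial et al., 2007). A real matrix of rank at most $k$ with entries in $[-1,1]$ can be written as $\sqrt k\,\langle\phi(u),\psi(v)\rangle$, with all vectors in a Euclidean unit ball. Its application to protocols is standard (see Linial and Shraibman, 2009).

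**Lemma 2.3.** For a $B$-bit protocol and any function $\chi$ with values in $[-1,1]$, there are maps $\phi,\psi$ from $\mathcal X$ to a Euclidean unit ball such that
$$\mathbb E\,\chi(\mathrm{out}(u,v))=2^{B/2}\langle\phi(u),\psi(v)\rangle .$$

*Proof.* Fix the coins. Each of the at most $2^B$ transcripts corresponds to a rectangle on which the output depends only on $v$. So the matrix $\chi(\mathrm{out}(u,v))$ has rank at most $2^B$ and factors as stated. The matrices with such a factorization form a closed set, which is convex by taking weighted direct sums. It therefore contains the average over the coins. ∎

## 3 Private Sketches from Randomized Protocols

### 3.1 Smoothing the Features

The maps in Lemma 2.3 may send neighbors to distant vectors. Algorithm 1 corrects this.

> **Algorithm 1: Smoothing**
>
> **Input:** $u\in\mathcal X$; a map $\phi$ into the unit ball; a radius $r>0$.
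>
> 1. Find a distribution $\mu_u$ on $\mathcal X$ minimizing
> $$\Phi_u(\mu)=\|\mathbb E_{x\sim\mu}\phi(x)\|^2+\frac1r\,\mathbb E_{x\sim\mu}d(u,x).$$
> 2. Return $\tilde\phi(u)=\mathbb E_{x\sim\mu_u}\phi(x)$.

The analysis uses the familiar stability of strongly convex minimization (Bousquet and Elisseeff, 2002). Raskhodnikova and Smith (2016) also used convex programs to build vector-valued Lipschitz extensions.

**Lemma 3.1.** For all $u,v\in\mathcal X$,
$$\|\tilde\phi(u)\|\le1,\qquad \mathbb E_{x\sim\mu_u}d(u,x)\le r,\qquad \|\tilde\phi(u)-\tilde\phi(v)\|^2\le \frac{d(u,v)}r .$$

*Proof.* The first claim follows from convexity. The point mass at $u$ has $\Phi_u\le1$, which gives the second.

The function $\Phi_u$ is quadratic, and its derivative at $\mu_u$ is nonnegative in every feasible direction. Hence
$$\Phi_u(\mu_v)-\Phi_u(\mu_u)\ge\|\tilde\phi(u)-\tilde\phi(v)\|^2 .$$
Add the same inequality with $u$ and $v$ exchanged. Since $|\Phi_u(\mu)-\Phi_v(\mu)|\le d(u,v)/r$ for every $\mu$, the left sides sum to at most $2d(u,v)/r$. ∎

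### 3.2 Pure Privacy for Every Seed

Algorithm 2 begins with a noisy random projection, as in Kenthapadi et al. (2013), and then corrects the output density.

> **Algorithm 2: Private projection**
>
> **Input:** $u\in\mathcal X$; a map $\phi$ into the unit ball; a length $K$; $\kappa=\epsilon/2$.
>
> **Seed:** independent standard Gaussian vectors $g_1,\dots,g_K$.
>
> 1. For $w\subseteq u$ and $z\in\mathbb R^K$, let $p_w(z)=\prod_{k=1}^K\frac12e^{-|z_k-\langle g_k,\phi(w)\rangle|}$.
> 2. Let $\underline p_w(z)=\min_{y\subseteq w}e^{\kappa|w\setminus y|}p_y(z)$.
> 3. Let $G_u(z)=\max_{w\subseteq u}e^{-\kappa|u\setminus w|}\,\underline p_w(z)$.
> 4. Return a sample from the density $q_u=G_u/\int G_u$.

Enforcing privacy through an envelope of densities is an idea of Borgs et al. (2018). Extensions that inspect only subsets of the input appear in Raskhodnikova and Smith (2016) and Cummings and Durfee (2020). Here the densities $p_w$ need not be private on any set of inputs, so we need a quantitative bound on the correction.

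**Lemma 3.2.** For every seed, Algorithm 2 is $\epsilon$-DP, and
$$\mathrm{TV}(q_u,p_u)\le\sum_{w\subsetneq u}\Big(\Pr_{p_u}\big[p_u>e^{\kappa|u\setminus w|}p_w\big]+\Pr_{p_w}\big[p_w>e^{\kappa|u\setminus w|}p_u\big]\Big).\tag{1}$$

*Proof.* Let $u'=u\cup\{i\}$ with $i\notin u$. Restricting the maximum in $G_{u'}$ to subsets of $u$ gives $G_{u'}\ge e^{-\kappa}G_u$.

For the reverse bound, consider the term of $G_{u'}$ indexed by $w$. If $i\notin w$, it is at most $e^{-\kappa}G_u$. If $i\in w$, put $w_0=w\setminus\{i\}$. Then $\underline p_w\le e^\kappa\underline p_{w_0}$ and $|u'\setminus w|=|u\setminus w_0|$, so the term is at most $e^\kappa G_u$.

Thus $G_{u'}/G_u\in[e^{-\kappa},e^\kappa]$. The same holds for the ratio of the integrals, which are finite and positive. This proves $2\kappa$-DP.

For (1), both $G_u$ and $p_u$ lie between $\underline p_u$ and $\overline p_u=\max_{w\subseteq u}e^{-\kappa|u\setminus w|}p_w$. Therefore
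$$|G_u-p_u|\le\sum_{w\subsetneq u}\big(p_u-e^{\kappa|u\setminus w|}p_w\big)_++\sum_{w\subsetneq u}\big(e^{-\kappa|u\setminus w|}p_w-p_u\big)_+ .$$
Integrating bounds $\|G_u-p_u\|_1$ by the right side of (1). Finally, $\|q_u-G_u\|_1=|1-\int G_u|\le\|G_u-p_u\|_1$, so $\mathrm{TV}(q_u,p_u)\le\|G_u-p_u\|_1$. ∎

Call $u$ *$f$-smooth for $\phi$* if $\|\phi(u)-\phi(w)\|^2\le|u\setminus w|/f$ for every $w\subseteq u$.

**Lemma 3.3.** Let $0<\beta<1$ and $f\ge32K\log(4n/\beta)/\epsilon^2$. Suppose $|u|,|v|\le n$, that $u$ is $f$-smooth for $\phi$, and that $v$ is $f$-smooth for $\psi$. Let $z,z'$ be the outputs of Algorithm 2 on $(u,\phi)$ and $(v,\psi)$ with a common seed. Then
$$\Pr\left[\Big|\frac{\langle z,z'\rangle}K-\langle\phi(u),\psi(v)\rangle\Big|>\sqrt{\frac{10}{\beta K}}\right]\le3\beta .$$

*Proof.* Fix $w\subsetneq u$ and let $t=|u\setminus w|$. Over the seed and a sample from $p_u$, the variable $\log(p_u/p_w)$ is a sum of $K$ independent copies of
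$$\ell=|\xi+\gamma|-|\xi|.$$
Here $\xi$ is standard Laplace, $\gamma\sim N(0,\tau^2)$ is independent of $\xi$, and $\tau^2\le t/f$. The variable $\log(p_w/p_u)$ under $p_w$ has the same law.

We have $|\ell|\le|\gamma|$ and $\mathbb E[\ell\mid\gamma]=|\gamma|+e^{-|\gamma|}-1\le\gamma^2/2$. Also $e^y\le1+y+2(\cosh y-1)$ for all real $y$. Thus, for $\lambda\ge1/2$,
$$\mathbb Ee^{\lambda\ell}\le\frac{\lambda\tau^2}2+2e^{\lambda^2\tau^2/2}-1\le\frac{\lambda\tau^2}2+e^{\lambda^2\tau^2}\le e^{2\lambda^2\tau^2}.$$
Markov's inequality with $\lambda=\kappa f/(4K)\ge1/2$ gives
$$\Pr\big[\log(p_u/p_w)>\kappa t\big]\le\exp\Big(-\frac{\epsilon^2ft}{32K}\Big).\tag{2}$$

The right side is at most $(\beta/4n)^t$, and at most $n^t$ subsets have $|u\setminus w|=t$. By (1),
$$\mathbb E_\omega\mathrm{TV}(q_u,p_u)\le2\sum_{t\ge1}(\beta/4)^t\le\beta .$$
The same holds for $v$. At a cost of $2\beta$ in probability, we may therefore draw $z,z'$ from the uncorrected densities.

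In that experiment the products $z_kz'_k$ are independent with mean $\langle\phi(u),\psi(v)\rangle$. Each has variance at most $10$: the product of the projections contributes at most $2$, the two cross terms at most $2$ each, and the product of the noises $4$. Chebyshev's inequality completes the proof. ∎

### 3.3 Decision Problems

**Theorem 3.4.** There is an absolute constant $C$ such that the following hold for every $B$-bit protocol with outputs $\pm1$ and every $0<\epsilon\le1$.

1. For each $n\ge2$, some $\epsilon$-DP sketch returns the answer with probability at least $0.9$ on every $R$-robust pair with $|u|,|v|\le n$, where
$$R=C\,2^B\log n/\epsilon^2 .$$
2. For each $0<\delta\le1/2$, some seed-averaged $(\epsilon,\delta)$-DP sketch does so for $R=C\,2^B\log(1/\delta)/\epsilon^2$, on sets of any size.

In both cases an encoding consists of $O(2^B)$ real numbers.

*Proof.* Factor $\mathbb E\,\mathrm{out}(u,v)$ by Lemma 2.3. Smooth $\phi$ and $\psi$ with radius $r=R/20$, obtaining distributions $\mu_u$ and $\mu'_v$. For independent $x\sim\mu_u$ and $y\sim\mu'_v$,
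$$2^{B/2}\langle\tilde\phi(u),\tilde\psi(v)\rangle=\mathbb E\,\mathrm{out}(x,y).$$
By Markov's inequality, both $d(u,x)$ and $d(v,y)$ are at most $R$ with probability at least $0.9$. For a robust pair with answer $b$, this gives
$$b\cdot\mathbb E\,\mathrm{out}(x,y)\ge0.9/3-0.1=0.2.$$

By Lemma 3.1, every input is $r$-smooth for $\tilde\phi$ and $\tilde\psi$. Run Algorithm 2 on these maps with $K=8000\cdot2^B$, and decode by the sign of $\langle z,z'\rangle$. For large $C$, Lemma 3.3 applies with $\beta=1/30$. Since $2^{B/2}\sqrt{300/K}<0.2$, part 1 follows.

For part 2, sample directly from $p_u$. Inequality (2) with $t=1$ shows that the privacy loss of the pair $(\omega,z)$ exceeds $\epsilon/2$ with probability at most $\delta$, provided $r\ge32K\log(1/\delta)/\epsilon^2$. Accuracy follows from the same variance bound. ∎

For example, suppose a $B$-bit sketch distinguishes $s\le a$ from $s\ge a'$, where $s$ has sensitivity one. The private sketch then distinguishes $s\le a-2R$ from $s\ge a'+2R$.

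### 3.4 Estimation

To estimate a real number without interaction, we estimate it modulo geometrically increasing periods. Longer periods tolerate more smoothing and so need less of the privacy budget.

**Theorem 3.5.** Let $s$ have sensitivity one. Suppose a $B$-bit protocol estimates $s$ within $\Delta$ with probability at least $0.9$ on every pair in $\mathcal X^2$. For $0<\epsilon\le1$ and $n\ge2$, there is an $\epsilon$-DP sketch of $O(2^B\log^3n)$ real numbers whose error is
$$O\big(\Delta+2^B\log n/\epsilon^2\big)$$
with probability at least $0.9$ on every pair with $|u|,|v|\le n$.

*Proof.* Let $r_0=C2^B\log n/\epsilon^2$ and define
$$r_j=2^jr_0,\qquad P_j=400\cdot2^j(\Delta+r_0),\qquad \epsilon_j=\frac{\epsilon}{4(j+1)^2},\qquad \beta_j=\frac1{100(j+1)^2}.$$
Let $J\ge0$ be the least index with $P_J\ge12n$.

For each $j\le J$, consider the two functions $\chi(y)=\cos(2\pi y/P_j)$ and $\chi(y)=\sin(2\pi y/P_j)$. For each, apply Lemma 2.3, smooth with radius $r_j$, and run Algorithm 2 with budget $\epsilon_j$ and length $K_j=1000\cdot2^B/\beta_j$. The total budget is at most $2\sum_j\epsilon_j\le\epsilon$, and the total length is $O(2^B\log^3n)$.

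Lemma 3.3 requires
$$r_j\ge\frac{32K_j\log(4n/\beta_j)}{\epsilon_j^2}=O\Big(\frac{2^B(j+1)^6(\log n+j)}{\epsilon^2}\Big).$$
This holds for all $j$ if $C$ is large. So, except with probability $6\sum_j\beta_j<0.1$, every smoothed value $\mathbb E\,\chi(\mathrm{out}(x,y))$ is estimated within $0.1$. Sensitivity and Lemma 3.1 also give
$$\big|\mathbb E\,\chi(\mathrm{out}(x,y))-\chi(s(u,v))\big|\le0.2+\frac{2\pi(\Delta+2r_j)}{P_j}\le0.25 .$$

The decoder therefore knows $e^{2\pi i\,s(u,v)/P_j}$ within $0.35\sqrt2<1/2$. This determines the argument within $\pi/6$, and hence $s(u,v)$ modulo $P_j$ within $P_j/12$.

Start from the estimate $s(\emptyset,\emptyset)$, whose error is at most $2n\le P_J/6$. For $j=J,\dots,0$, move to the nearest number with the estimated residue modulo $P_j$. If the current error is at most $P_j/6$, the correct representative is within $P_j/4$ and is therefore the nearest one. The new error is at most $P_j/12$, which equals $P_{j-1}/6$ when $j\ge1$. The final error is at most $P_0/12$. ∎

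## 4 Lower Bounds

We now allow the private protocol any finite number of messages of any length. Following McGregor et al. (2010), call it $\epsilon$-DP if, for every public seed, its transcript $\Pi$ is $\epsilon$-DP in each party's input. Bob may use his own input when computing the answer. Private sketches are a special case. We write the proofs for discrete messages; for continuous messages, replace probabilities by densities.

McGregor et al. introduced information bounds for this model, and factorization norms are known to govern locally private linear queries (Edmonds et al., 2020). Our instance combines two obstacles so that their costs multiply. Concentration of measure limits what the transcript reveals, and a nearly flat Fourier spectrum makes only an $O(2^{-B})$ fraction of that information useful.

### 4.1 The Hard Instance

Let $Q=2^B$ and $k=\lfloor(B-1)/2\rfloor$. For $c\in\mathbb F_2^B$, put
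$$\theta(c)=(-1)^{c_1+c_2c_3+\dots+c_{2k}c_{2k+1}} .$$
This function is balanced, and $\max|\hat\theta|^2=2^{-2k}\le4/Q$.

Consider strings of $N=Tm^2$ symbols from $\mathbb F_2^B$, divided into $T$ blocks of length $m^2$. Let $A$ consist of the nonzero strings that have at most $m$ nonzero symbols, all in one block. Then $|A|\le T(emQ)^m$.

We use $A$ as the universe. For $u\subseteq A$, let $\pi(u)=\sum_{a\in u}a$. The map $\pi$ is onto, and changing one element of $u$ changes at most $m$ symbols of $\pi(u)$.

A protocol on sets induces a protocol on strings: given $x$, a party samples a uniform set in $\pi^{-1}(x)$. Toggling $a$ is a bijection from $\pi^{-1}(x)$ to $\pi^{-1}(x+a)$. Hence **the induced protocol is private, with the same parameters, against any change of up to $m$ symbols in one block**.

For $|\rho|\le1$, let $P^\rho$ be the law under which the pairs $(X_i,Y_i)$ are independent with density $1+\rho\theta(x+y)$ relative to the uniform distribution. Both marginals are uniform. Put $\sigma=|\rho|\max|\hat\theta|$. In the next three lemmas the seed is fixed, the protocol is $\epsilon$-DP, and information is measured under $P^\rho$.

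### 4.2 Information Bounds

**Lemma 4.1.** Both $I(X;\Pi\mid Y)$ and $I(Y;\Pi\mid X)$ are at most $2\epsilon^2T$.

*Proof.* Given $Y$, the symbols of $X$ are independent. By the chain rule, it suffices to bound the information about one block by $2\epsilon^2$, conditionally on $Y$ and all other blocks.

Fix these and a transcript. Let $\ell(x)$ be the log-likelihood of the block value $x$. Privacy gives $|\ell(x)-\ell(x')|\le\epsilon\lceil d_H(x,x')/m\rceil$, where $d_H$ counts differing symbols. Define
$$\ell_1(x)=\min_{x'}\big\{\ell(x')+\epsilon\,d_H(x,x')/m\big\}.$$
Then $\ell_1$ changes by at most $\epsilon/m$ in each of its $m^2$ arguments, and $0\le\ell-\ell_1\le\epsilon$.

By the bounded differences inequality and Hoeffding's lemma, the centered log moment generating functions of $\ell_1$ and $\ell-\ell_1$ are each at most $\lambda^2\epsilon^2/8$. Cauchy–Schwarz gives
$$\Psi(\lambda):=\log\mathbb Ee^{\lambda(\ell-\mathbb E\ell)}\le\lambda^2\epsilon^2/2 .$$
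The posterior is the prior tilted by $e^\ell$. Since $\Psi$ is convex and nonnegative, its divergence from the prior is
$$\Psi'(1)-\Psi(1)\le\Psi(2)-2\Psi(1)\le2\epsilon^2.$$
Averaging proves the first bound. The second is symmetric. ∎

The next two lemmas adapt the interactive data processing argument of Hadar et al. (2019). Privacy keeps the posterior densities bounded, which lets us obtain contraction at the spectral rate $\sigma^2$.

**Lemma 4.2.** Suppose $\sigma\le1/110$. Consider a protocol on a single pair of symbols $(X,Y)$ in which changing either symbol changes each transcript probability by a factor of at most $e$. Then
$$I(X;Y)-I(X;Y\mid\Pi)\le12000\,\sigma^2\big(I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big).$$

*Proof.* Unmarked expectations are uniform. Define $(\Theta g)(y)=\mathbb E_x\,g(x)\rho\theta(x+y)$. This operator has norm $\sigma$ on $L^2$.

Condition on a prefix of the transcript. By the rectangle property, the posterior $\nu$ has density
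$$g_1(x)g_2(y)(1+\rho\theta(x+y))/Z,$$
where $\mathbb Eg_1=\mathbb Eg_2=1$ and $g_1,g_2\in[1/e,e]$. The quantities $1+\Theta g_1$, $1+\Theta g_2$ and $Z$ are weighted averages of such values, so they also lie in $[1/e,e]$.

For a function $h(x)$, put $h_0=h-\mathbb E[g_1h]$. Then $\mathbb E_\nu[h_0\mid Y]=\Theta(g_1h_0)/(1+\Theta g_1)$, and
$$\mathrm{Var}_\nu\,\mathbb E_\nu[h\mid Y]\le\mathbb E\frac{g_2\,(\Theta(g_1h_0))^2}{Z(1+\Theta g_1)}\le e^4\sigma^2\,\mathbb E[g_1h_0^2]\le e^6\sigma^2\,\mathrm{Var}_\nu h .\tag{3}$$
The last step uses that the $X$-marginal of $\nu$ has density at least $e^{-2}g_1$.

Suppose Alice sends the next message $W$. For a given value of $W$, let $h$ be the density of the new posterior of $X$ relative to the old one. It has mean one under $\nu$ and is proportional to a ratio of two prefix likelihoods, so $h\le e^2$. On this range, $h\log h-h+1\ge(h-1)^2/(2e^2)$.

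The corresponding relative density for $Y$ is $\mathbb E_\nu[h\mid Y]$. Using $\mathrm{KL}\le\chi^2$ and (3), and averaging over $W$,
$$I_\nu(W;Y)\le\eta\,I_\nu(W;X),\qquad\eta=2e^8\sigma^2\le6000\sigma^2\le\tfrac12 .$$

Since $W$ and $Y$ are independent given $X$, the message lowers the conditional information between $X$ and $Y$ by $I_\nu(W;Y)$. Moreover,
$$I_\nu(W;X\mid Y)=I_\nu(W;X)-I_\nu(W;Y)\ge\tfrac12I_\nu(W;X).$$
The decrease is therefore at most $2\eta\,I_\nu(W;X\mid Y)$. Bob's messages are symmetric, and summing over all messages proves the lemma. ∎

**Lemma 4.3.** If $\sigma\le1/110$, then $\mathrm{KL}(P^\rho_{\Pi,Y}\,\|\,P^0_{\Pi,Y})\le48000\,\sigma^2\epsilon^2T$.

*Proof.* The divergence between the two laws of $(X,Y,\Pi)$ equals $I(X;Y)$. Under $P^0$, the inputs remain independent given $\Pi$. The chain rule therefore gives
$$\mathrm{KL}(P^\rho_{\Pi,Y}\|P^0_{\Pi,Y})=I(X;Y)-\mathbb E\,\mathrm{KL}(P^\rho_{X\mid\Pi,Y}\|P^0_{X\mid\Pi})\le I(X;Y)-I(X;Y\mid\Pi).$$

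Put $W_i=(X_{<i},Y_{>i})$, as in Braverman and Rao (2011). Then $I(X;Y)=\sum_iI(X_i;Y_i\mid W_i)$, while
$$I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid\Pi,W_i).$$

Given $W_i$, Alice can privately sample $X_{>i}$ and Bob can privately sample $Y_{<i}$. This yields a protocol on $(X_i,Y_i)$ to which Lemma 4.2 applies. Since $X_i$ is independent of $Y_{<i}$ given $(Y_i,W_i)$,
$$\sum_iI(X_i;\Pi\mid Y_i,W_i)\le\sum_iI(X_i;\Pi\mid X_{<i},Y)=I(X;\Pi\mid Y).$$
The symmetric bound holds for Bob. By Lemma 4.1, the divergence is at most $12000\sigma^2\cdot4\epsilon^2T$. ∎

By Pinsker's inequality, if $\sigma\le1/110$ and $\sigma^2\epsilon^2T\le10^{-6}$, then
$$\mathrm{TV}\big(P^\rho_{\Pi,Y},P^{-\rho}_{\Pi,Y}\big)\le2\sqrt{0.024}<1/3.\tag{4}$$
Given $(\Pi,Y)$, the law of Bob's set and private coins does not depend on $\rho$. Since (4) holds for every seed, Bob cannot identify the sign of $\rho$ with probability $2/3$ under both laws.

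### 4.3 The Lower Bound on the Radius

**Theorem 4.4.** There is an absolute $c>0$ such that the following hold for $B\ge22$, $0<\epsilon\le1$ and $n\ge(3\cdot2^B/\epsilon^2)^2$.

1. There is a $B$-bit sketch on a universe of size at most $n$ such that no $\epsilon$-DP protocol answers every $R$-robust pair with probability $2/3$, where
$$R=\frac{c\,2^B\log n}{\epsilon^2(B+\log\log n)} .$$
2. For $\delta\le\epsilon^22^{-B}$, the same holds against seed-averaged $(\epsilon,\delta)$-DP sketches, with $R=c\,2^B/\epsilon^2$.

*Proof.* The non-private sketch picks a public uniform position $i$, stores $\pi(u)_i$, and outputs $\theta(\pi(u)_i+\pi(v)_i)$.

Under $P^b$ with $b=\pm1$, every position gives the answer $b$. Changing at most $Tm/8$ elements of each set affects at most $N/4$ positions. Every pair in the support is therefore $(Tm/8)$-robust with answer $b$. Set
$$T=\lfloor Q/(4\cdot10^6\epsilon^2)\rfloor\ge1.$$

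*Part 1.* Let $m$ be the largest integer with $(emQ)^m\le\sqrt n$. The assumption on $n$ gives $m\ge1$ and $T\le\sqrt n$, so $|A|\le n$. Maximality gives $m=\Omega(\log n/(B+\log\log n))$. For $\rho=1$ we have $\sigma^2\le4/Q$, so (4) applies and proves the claim.

*Part 2.* Take $m=1$, so that $N=T$. Let $Z$ consist of the seed and Alice's encoding. Independence and data processing give
$$I(Y;Z)=\sum_iI(Y_i;Z,Y_{<i})\le\sum_iI(Y_i;Z,X_{<i}).$$

Let $h$ be the posterior density of $X_i$ given $(Z,X_{<i})$. Write $h=h_1+h_2$, where $h_1$ is $h$ clipped to $[e^{-\epsilon},e^\epsilon]$. The law of $(Z,X_{<i})$ given any value of $X_i$ is $(\epsilon,\delta)$-indistinguishable from its average over $X_i$. Hence $\mathbb E\|h_2\|_1\le2\delta$. Also $\|h_2\|_1\le2$ and $\|h_1-1\|_2^2\le3\epsilon^2$.

The posterior density of $Y_i$ is $1+\Theta h$, and $\|\Theta h\|_2\le\sigma\|h_1-1\|_2+\|h_2\|_1$. Therefore
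$$I(Y_i;Z,X_{<i})\le\mathbb E\|\Theta h\|_2^2\le6\sigma^2\epsilon^2+8\delta\le32\epsilon^2/Q .$$
Thus $I(Y;Z)\le32\epsilon^2T/Q<0.048$ under both $P^1$ and $P^{-1}$. The marginals of $Y$ and $Z$ are the same under both laws, so Pinsker's inequality again bounds the total variation distance by less than $1/3$. ∎

**Consequence for estimation.** The function
$$s(u,v)=\frac1{2m}\sum_i\theta(\pi(u)_i+\pi(v)_i)$$
has sensitivity one and equals $\pm Tm/2$ on the hard pairs. Every $\epsilon$-DP protocol therefore has error at least $Tm/2$. Sampling $t$ positions uses $tB$ bits and gives non-private error $\Delta=(Tm/2)\sqrt{10/t}$.

Taking $t$ to be a large constant shows that the additive term in Theorem 3.5 must be exponential in the number of bits. The exact rate $2^B$ is established here only for decision problems.

## 5 Extension: Kernels and the Weighted Jaccard Similarity

Let $S$ be a positive semidefinite kernel on $\mathcal X$ with $S(u,u)=1$. The collision probability of any random hash function is such a kernel. Call $u$ *$f$-stable* if $S(u,w)\ge1-|u\setminus w|/f$ for all $w\subseteq u$. For these inputs no smoothing is needed.

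**Theorem 5.1.** For every such kernel, $f\ge1$, $n\ge2$ and $0<\epsilon\le1$, there is an $\epsilon$-DP sketch with a single encoder whose error is at most
$$\frac{200}{\epsilon}\sqrt{\frac{\log(120n)}f}$$
with probability at least $0.9$ on every pair of $f$-stable sets of size at most $n$.

Conversely, there is an absolute $n_0$ such that, for $n\ge\max(n_0,f^2)$, some collision kernel on a universe of size at most $n$ makes every set $f$-stable and forces worst-case error
$$\Omega\Big(\min\Big\{1,\frac1\epsilon\sqrt{\frac{\log n}{f\log\log n}}\Big\}\Big)$$
on every $\epsilon$-DP protocol with success probability $0.9$.

*Proof.* Write $S(u,v)=\langle\phi(u),\phi(v)\rangle$. Since $\|\phi(u)-\phi(w)\|^2=2(1-S(u,w))$, an $f$-stable set is $(f/2)$-smooth. Apply Lemma 3.3 with $\beta=1/30$ and $K=\lfloor\epsilon^2f/(64\log(120n))\rfloor$. If $K=0$, the stated error exceeds one and the decoder can output zero.

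For the converse, use Section 4.1 with $B=1$. Let $m$ be the largest integer with $(2em)^m\le\sqrt n$, and let $T=\lceil f/m\rceil$. For large $n_0$ we have $m\ge20000$, $m=\Omega(\log n/\log\log n)$ and $|A|\le n$.

Let $S(u,v)$ be the fraction of positions where $\pi(u)$ and $\pi(v)$ agree. This is a collision kernel, and every set is $f$-stable because $m/N\le1/f$. Set
$$\rho=\min\Big\{\frac1{110},\frac1{1000\epsilon\sqrt T}\Big\}.$$
Under $P^{\pm\rho}$, Chebyshev's inequality puts $S$ within $5/\sqrt N\le\rho/4$ of $(1\pm\rho)/2$ with probability at least $0.99$. An error below $\rho/4$ would then reveal the sign with probability at least $0.89$, contradicting (4). ∎

Now consider nonnegative vectors and the weighted Jaccard similarity
$$J_w(u,v)=\frac{\sum_i\min(u_i,v_i)}{\sum_i\max(u_i,v_i)},\qquad J_w(0,0)=1.$$
As for DP-BCWS, neighbors may differ arbitrarily in one coordinate. The weights may come from any finite set, such as the nonnegative floating-point numbers.

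**Corollary 5.2.** For $f\ge1$, $n\ge2$ and $0<\epsilon\le1$, there is a sketch that is $\epsilon$-DP under this adjacency and has the following guarantee. If $u,v$ are nonzero, have at most $n$ nonzero entries, and satisfy $\|u\|_1\ge f\|u\|_\infty$ and $\|v\|_1\ge f\|v\|_\infty$, then it estimates $J_w(u,v)$ within $O(\sqrt{\log n/f}/\epsilon)$ with probability at least $0.9$.

*Proof.* Represent $u$ by the set of pairs $(i,u_i)$ with $u_i>0$. These sets form a family closed under deletion. Changing a coordinate takes at most two set operations, so we use budget $\epsilon/2$.

The similarity $J_w$ is the collision probability of consistent weighted sampling (Manasse et al., 2010; Ioffe, 2010). Deleting $t$ entries of $u$ leaves similarity at least $1-t\|u\|_\infty/\|u\|_1$. Theorem 5.1 now applies. ∎

The bound depends neither on $D$ nor on the range of the weights. By comparison, DP-BCWS is efficient, but Li and Li (2023) assess its accuracy only experimentally.

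## 6 Conclusion

Any randomized protocol for a sensitivity-one function of two sets can be turned into a sketch that is $\epsilon$-DP for every public seed. For $\epsilon\le1$ and sets of size at most $n$, the error grows by a constant factor plus $O(2^B\log n/\epsilon^2)$. For decision problems in the range of Theorem 4.4, this price is optimal up to a factor $O(B+\log\log n)$, even if the private protocol may interact.

Algorithm 1 optimizes over all inputs, and Algorithm 2 inspects all subsets of its input. Finding efficient versions for particular similarities, starting with the weighted Jaccard similarity, remains open. So does closing the factor $B+\log\log n$.
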